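\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\MESLE}{\mathit{MESLE}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\KL}[2]{D(#1\,\Vert\,#2)}

\title{The bootstrap particle filter in high dimensions: a fixed-horizon formula for the simulated log-likelihood and the critical number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

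\begin{document}
\maketitle

\begin{abstract}
Inference for Markov processes defined through a simulator often rests on the log-likelihood estimate of the bootstrap particle filter, which is known to deteriorate as the dimension $k$ grows.
We determine the value of this estimate when the number of observation times is fixed and the number of particles is exponential in $k$.
It equals the exact log-likelihood minus the solution of a recursion of constrained relative entropy problems, up to a remainder.
The remainder is $O_p(\log k)$ for linear Gaussian models with bounded coefficients, well-conditioned noise and data of norm $O(\sqrt k)$.
It is $o_p(k)$ for lattice models with finite-range interactions and bounded local log-densities, with no weak-coupling condition.
For any model with positive, bounded measurement densities, and data generated from it, we also give nonasymptotic upper and lower bounds on the error.
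They show that the required number of particles is governed by the information about the current state in the current and all future observations.
In a Gaussian random walk model, the filter mean can be wrong by order one per coordinate while the effective sample size is nearly maximal on the logarithmic scale.
In the same model, the maximizer of the expected simulated log-likelihood is consistent above the critical exponent, and inconsistent both just below it and for small exponents.
\end{abstract}

\noindent\textbf{keywords:}
particle filter, curse of dimensionality, simulation-based inference, Jensen bias, relative entropy

\section{Introduction}\label{sec:intro}

A partially observed Markov process (POMP) consists of a latent Markov chain $X_{1:n}$ and observations $Y_{1:n}$, where $Y_t$ has density $g_t(\cdot|X_t)$ given everything else.
When the chain can only be simulated, the likelihood is usually estimated by the bootstrap particle filter \cite{gordon}.
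The logarithm of this estimate is called the \emph{simulated log-likelihood}.
In this paper, we determine what the simulated log-likelihood computes when $X_t$ has a large dimension $k$.

Our starting point is the work of Park \cite{park}, who builds on Ionides et al.\ \cite{ionides}.
Park fits a metamodel to simulated log-likelihoods and thereby estimates their mean $\mu(\theta)$ as a function of the parameter.
The method tolerates a large Monte Carlo variance, but its target is the maximizer of $\mu(\theta)$ and not that of the log-likelihood $\ell(\theta)$.
Its accuracy therefore depends on the \emph{Jensen bias} $\ell(\theta)-\mu(\theta)$, which is bounded but not evaluated in \cite{park}.
The issue is most pressing in high dimensions.
There, Park \cite[Section~6]{park} argues heuristically that an increment of the simulated log-likelihood with $J$ particles has variance of order $k/\log J$.
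This suggests that pseudo-marginal MCMC needs exponentially many particles, and the metamodel is offered as an alternative.
The same function $\mu$ is the training objective of variational sequential Monte Carlo \cite{maddison,naesseth}.

For a fixed model and large $J$, the filter is well understood \cite{delmoral,chopin,cerou,delmoralgerber}.
Under mixing conditions and with $J$ proportional to $n$, the simulated log-likelihood is asymptotically normal and the Jensen bias is half its variance \cite{berard}.
These results do not describe a filter that has too few particles for its dimension.
The sharp results on that regime concern a single importance sampling step.
Bengtsson et al.\ \cite{bengtsson} and Snyder et al.\ \cite{snyder} showed that the weights collapse onto one particle unless $J$ grows very rapidly with $k$; see also \cite{agapiou}.
Chatterjee and Diaconis \cite{cd} proved that, when the log-weight is concentrated, importance sampling succeeds or fails according to whether $\log J$ is above or below a relative entropy.
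Below that threshold, the logarithm of the estimate is the free energy of a random energy model \cite{derrida,benarous}, a quantity also familiar from random coding \cite{dembo}.
The multi-step problem is discussed in \cite{rvh,surace}, but we know of no evaluation of the simulated log-likelihood there.
The difficulty is that the particles entering later steps are no longer drawn from the correct predictive distribution.

The following example shows that the one-step answer can be far from the truth.

\begin{ex}\label{ex:rw}
Let $\tau>0$ and $q=\tau^2/(1+\tau)$, and consider the random walk in $\R^k$ given by
\[
X_1\sim\N(0,\theta\tau I_k),\qquad X_t|X_{t-1}\sim \N(X_{t-1},\theta qI_k),\qquad Y_t|X_t\sim\N(X_t,\theta I_k).
\]
The data are generated at $\theta=1$, and the filter is run at $\theta=1$ unless $\theta$ is being estimated.
The choice of $q$ makes $\Var(X_t|Y_{1:t-1})=\tau I_k$ for all $t$.
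\end{ex}

Up to factors $e^{o(k)}$, one update from the exact predictive distribution requires $(1+\tau)^{k/2}$ particles.
We show that the filter over $n$ steps requires $e^{kR_n}$ particles, where
\begin{equation}\label{eq:Rn}
R_n=\frac12\log\frac{2+\tau}{1+(1+\tau)^{1-2n}}\ \uparrow\ R_\infty=\frac12\log(2+\tau).
\end{equation}
For $\tau=0.05$ and $k=100$, we have $(1+\tau)^{k/2}\approx11$ and $(2+\tau)^{k/2}\approx4\times10^{15}$.

Our main result, Theorem~\ref{thm:main}, describes the filter on both sides of such a threshold.
Let $\eta_t$ and $\pi_t$ be the laws of the path $X_{1:t}$ given $y_{1:t-1}$ and given $y_{1:t}$, and let $D$ denote relative entropy.
Set $\Delta_0=0$ and
\begin{equation}\label{eq:recursion}
\Delta_t=\inf\big\{\KL{Q}{\pi_t}\ :\ \KL{Q_{1:s}}{\eta_s}\le\log J+\Delta_{s-1}\ \text{ for all }s\le t\big\},
\end{equation}
where $Q$ ranges over laws of $x_{1:t}$ and $Q_{1:s}$ is the marginal law of $x_{1:s}$.
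For fixed $n$ and $\log J$ of order $k$, and under two regularity assumptions, the simulated log-likelihood equals $\ell-\Delta_n+o_p(k)$.
We verify the assumptions for well-conditioned linear Gaussian models, where the remainder is $O_p(\log k)$, and for lattice models with bounded local log-densities.
The minimizer in \eqref{eq:recursion} is an explicit Markov chain, and it tells us where the weighted particles lie.

Nested entropy constraints also appear in the generalized random energy model \cite{ccp}, where the tree is fixed in advance.
Here the tree is produced by resampling, and the earlier errors $\Delta_{s-1}$ feed back into the constraints.
The idea of discarding subpopulations of size below one is used in adaptive dynamics \cite{perthame}.
Our proofs combine two standard tools, fractional moments and a truncated second moment.
The truncation follows the one used for a single step in \cite{cd} and in channel resolvability \cite{hanverdu}.

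The paper proceeds as follows.
Section~\ref{sec:formula} states the formula and the models to which it applies.
Section~\ref{sec:critical} identifies the critical number of particles, through bounds that hold for every horizon.
Section~\ref{sec:consequences} draws consequences for filtering and for parameter inference in Example~\ref{ex:rw}.
Section~\ref{sec:discussion} discusses what remains open.
All proofs are in the supplementary text that follows the references.

\section{The simulated log-likelihood in high dimensions}\label{sec:formula}

Section~\ref{sec:filter} fixes notation, and Section~\ref{sec:tempered} introduces the Markov chains that solve \eqref{eq:recursion}.
Section~\ref{sec:main} states the main theorem.
Section~\ref{sec:models} applies it to two classes of models.

\subsection{The bootstrap particle filter}\label{sec:filter}

The latent chain takes values in a standard Borel space, with initial law $P_1$ and transition kernels $P_t$, $t\ge2$.
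Throughout the paper, $g_t(x):=g_t(y_t|x)$ is positive and, for each $y_t$, bounded in $x$.
In this section the data are fixed and need not come from the model.
We write $\nu(\phi)=\int\phi\,\di\nu$, $\ell_t=\log p(y_{1:t})$, and
\[
G_t=\frac{g_t(x_t)}{p(y_t|y_{1:t-1})}=\frac{\di\pi_t}{\di\eta_t},\qquad \eta_1=P_1,\qquad \eta_{t+1}=\pi_t\otimes P_{t+1}.
\]

The filter uses multinomial resampling at every step, and we identify each particle with its ancestral path.
Given the past, the $J$ paths at time $t$ are iid draws from $\hat\pi_{t-1}\otimes P_t$, or from $P_1$ if $t=1$.
Their empirical measure is $\hat\eta_t$, and $\hat\pi_t$ is the probability measure proportional to $g_t\hat\eta_t$.
The simulated log-likelihood and the ratio of the estimated to the exact likelihood are
\[
\ell^S_t=\sum_{s\le t}\log\hat\eta_s(g_s),\qquad U_t=\exp(\ell_t^S-\ell_t),\qquad U_0=1.
\]
We write $\mu=\E\,\ell^S_n$, where the expectation is over the particles only.
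The filter satisfies the unbiasedness identity \cite{delmoral}
\begin{equation}\label{eq:unbiased}
\E\{U_{t-1}\hat\eta_t(\phi)\}=\eta_t(\phi)\qquad\text{for all measurable }\phi\ge0 .
\end{equation}

This identity suggests the recursion \eqref{eq:recursion}.
The paths that are typical for a law $Q$ have $\eta_s$-probability roughly $\exp\{-\KL{Q_{1:s}}{\eta_s}\}$.
If $U_{s-1}\approx e^{-\Delta_{s-1}}$, the filter should then hold about $\exp\{\log J+\Delta_{s-1}-\KL{Q_{1:s}}{\eta_s}\}$ such paths at time $s$.
The constraints say that this number never falls below one.
If it does, the family dies out, however well it would have explained later observations.

\subsection{Tempered smoothing distributions}\label{sec:tempered}

\begin{defn}[Tempered smoothing distribution]\label{def:tempered}
Fix $t\le n$ and $\lambda\in[0,\infty)^t$.
Let $|\lambda|=\sum_s\lambda_s$, $w_s=1+\sum_{r=s}^t\lambda_r$, $w_{t+1}=1$, and $m_s=w_{s+1}/w_s\in(0,1]$.
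Starting from $h_{t+1}=1$, define backwards
\[
h_s(x)=\int\{G_s(x')h_{s+1}(x')\}^{m_s}P_s(x,\di x'),
\]
so that $h_1$ is a number.
The \emph{tempered smoothing distribution} $Q^\lambda$ is the law of the Markov chain with transitions
\[
Q^\lambda_s(x,\di x')=h_s(x)^{-1}\{G_s(x')h_{s+1}(x')\}^{m_s}P_s(x,\di x'),\qquad s\le t .
\]
We set $\Gamma_t(\lambda)=-w_1\log h_1$.
\end{defn}

For $\lambda=0$ this is the usual backward recursion, and $Q^0=\pi_t$, $\Gamma_t(0)=0$.
An exponent $m_s<1$ weakens the influence of the observations $y_{s:t}$ on the transition at time $s$.

\subsection{An asymptotic formula}\label{sec:main}

We consider a sequence of models and data sets indexed by $k\to\infty$, with $n$ fixed.
Constants may depend on $n$ but not on $k$.
The first assumption says that log-weights are at most of order $k$.

\begin{assum}\label{as:size}
There is a constant $C$ such that $\eta_t(G_t^{-1/C})\le e^{Ck}$ for all $t\le n$.
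\end{assum}

The second is a weak concentration property.
It only has to hold for a nearby reference model, whose quantities carry a tilde.

\begin{assum}\label{as:conc}
There are numbers $1\le v=o(k)$, a constant $C$, and a reference model with the same measurement densities and with kernels satisfying $e^{-Cv}P_t\le\tilde P_t\le e^{Cv}P_t$, for which the following holds.
For every $K$ there is $C_K$ such that, for all large $k$, all $t\le n$ and all $|\lambda|\le K$, with $\tilde Q^\lambda$-probability at least $e^{-C_Kv}$ none of the variables
\begin{equation}\label{eq:logdens}
\log\frac{\di\tilde Q^\lambda}{\di\tilde\pi_t},\qquad\log\frac{\di\tilde Q^\lambda_{1:s}}{\di\tilde\eta_s},\quad s\le t,
\end{equation}
exceeds its $\tilde Q^\lambda$-mean by more than $C_Kv$.
\end{assum}

By Chebyshev's inequality, it is enough that these variables have standard deviations $O(v)$, uniformly over bounded $\lambda$.

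\begin{thm}\label{thm:main}
Fix $n$.
Suppose that Assumptions~\ref{as:size} and \ref{as:conc} hold and that $k^{-1}\log J$ is bounded away from zero and infinity.
Then the following hold for each $t\le n$.
\begin{enumerate}
\item[(a)] We have $\Delta_t=O(k)$ and
\begin{equation}\label{eq:dual}
\Delta_t=\max_{\lambda\in[0,\infty)^t}\Big\{\Gamma_t(\lambda)-\sum_{s\le t}\lambda_s(\log J+\Delta_{s-1})\Big\}.
\end{equation}
The maximizers are bounded uniformly in $k$.
The infimum in \eqref{eq:recursion} is attained at a unique law $Q_t^*$, which equals $Q^\lambda$ for every maximizer $\lambda$.
\item[(b)] The simulated log-likelihood and its mean satisfy
\[
\ell^S_t=\ell_t-\Delta_t+O_p(v),\qquad \mu=\ell_n-\Delta_n+o(k).
\]
\item[(c)] For any measurable set $E$ of paths, which may depend on $k$ and the data but not on the particles,
\[
\hat\pi_t(E)\le Q_t^*(E)\exp\{O_p(v)\}.
\]
\end{enumerate}
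\end{thm}

The proof is given in Sections~\ref{sec:lemmas} and \ref{sec:proofmain}.
By part (c), an event that is exponentially rare under $Q_t^*$ receives exponentially small weight from the filter.
In this sense the filter follows $Q_t^*$ in place of the posterior $\pi_t$.

\subsection{Application to linear Gaussian and lattice models}\label{sec:models}

A \emph{linear Gaussian model} has the form
\begin{equation}\label{eq:lg}
X_t|X_{t-1}\sim\N(A_tX_{t-1},\Sigma_t),\qquad Y_t|X_t\sim\N(H_tX_t,\Omega_t),
\end{equation}
with $X_0=0$, $X_t\in\R^k$, and positive definite $\Sigma_t$ and $\Omega_t$.

A \emph{lattice model}, as in \cite{rvh}, has coordinates indexed by the $k$ sites of a cube in $\mathbb Z^d$.
With respect to a product probability measure, $P_t$ has density $\prod_if_{t,i}(x_t^i|x_{t-1})$.
Each $f_{t,i}$ is a probability density in $x_t^i$ that depends on $x_{t-1}$ only through the sites within a fixed distance of $i$.
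The initial law is a product of the same form, and $g_t(x)=\prod_ig_{t,i}(y_t^i|x^i)$.

\begin{prop}\label{prop:models}
Assumptions~\ref{as:size} and \ref{as:conc} hold in the following cases.
\begin{enumerate}
\item[(a)] Linear Gaussian models in which $A_t$, $H_t$, $\Sigma_t^{\pm1}$ and $\Omega_t^{\pm1}$ have operator norms $O(1)$ and $\Vert y_t\Vert^2=O(k)$. Here $v=\log k$.
\item[(b)] Lattice models in which $\log f_{t,i}$ and $\log g_{t,i}$ are uniformly bounded. Here $v=k^{d/(d+1)}\log k$, and $v=\log k$ if the sites do not interact.
\end{enumerate}
\end{prop}

The proof is in Section~\ref{sec:proofmodels}.
The matrices in (a) may be dense, and the bound in (b) may be any constant, so no decay of correlations is required.
In case (a), $\Gamma_t$ is computed by a Riccati recursion and \eqref{eq:dual} is a concave maximization in $t$ variables.

When $v=\log k$, independent runs of the filter agree to within $O_p(\log k)$.
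This is consistent, up to logarithms, with the variance $k/\log J$ suggested in \cite{park}.
It also means that replication does not reveal the bias.
The sample variance of a fixed number of runs is $O_p(\log^2k)$ even when $\Delta_n$ is of order $k$, so adding half of it corrects almost nothing.
Sherlock \cite{sherlock} gives other reasons not to rely on the variance of $\ell_n^S$.

\section{The critical number of particles}\label{sec:critical}

In the setting of Theorem~\ref{thm:main}, $\Delta_t=0$ exactly when $Q=\pi_t$ is feasible in \eqref{eq:recursion}.
By the Markov property, $\Delta_1=\dots=\Delta_n=0$ is therefore equivalent to
\begin{equation}\label{eq:zero}
\log J\ \ge\ \max_{s\le t\le n}\KL{p(x_s|y_{1:t})}{p(x_s|y_{1:s-1})}.
\end{equation}
One-step analyses see only the terms with $s=t$.

We now give a version of this criterion that needs neither Assumptions~\ref{as:size}--\ref{as:conc} nor a fixed horizon.
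From here on, $(X_{1:n},Y_{1:n})$ is generated by the model, and $\Prob$ and $\E$ also average over it.
Define
\[
\iota_s=\log\frac{p(Y_{s:n}|X_s)}{p(Y_{s:n}|Y_{1:s-1})},\qquad \varepsilon_n=\tfrac12\,\E|U_n-1|\in[0,1].
\]

\begin{thm}\label{thm:threshold}
Consider any POMP as in Section~\ref{sec:filter}, with data generated by the model used in the filter.
For all $n$, $J$ and $u>0$,
\[
\max_{s\le n}\Prob\big(\iota_s>\log J+u\big)-2e^{-u/2}\ \le\ \varepsilon_n\ \le\ \Prob\Big(\max_{s\le n}\iota_s>\log\frac Jn-u\Big)+2e^{-u/3}.
\]
The right-hand side also bounds $\frac12\E|U_n\hat\pi_n(A)-\pi_n(A)|$ for every measurable set $A$ of paths.
\end{thm}

For $n=1$ this is a form of the theorem of Chatterjee and Diaconis \cite{cd}.
The exponentials $e^{\iota_s}$ also appear, through their second moments, in the classical asymptotic variance of the filter \cite{delmoral,chopin}.
Theorem~\ref{thm:threshold} shows that their typical values decide whether the filter works.

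For linear Gaussian models the threshold is explicit. Let
\[
I_{s,t}=\frac12\log\frac{\det\Var(X_s|Y_{1:s-1})}{\det\Var(X_s|Y_{1:t})},\qquad I^*=\max_{s\le n}I_{s,n}.
\]
Thus $I_{s,t}$ is the mutual information between $X_s$ and $Y_{s:t}$ given $Y_{1:s-1}$.
It is computed by the Kalman filter and smoother.

\begin{corollary}\label{cor:gauss}
For every linear Gaussian model with data generated from it, every $n$ and every $0<\delta\le1$:
\begin{enumerate}
\item[(a)] if $\log J\ge I^*+2\delta k+\log n$, then $\varepsilon_n\le(n+2)e^{-\delta^2k/4}$;
\item[(b)] if $\log J\le I^*-2\delta k$, then $\varepsilon_n\ge1-3e^{-\delta^2k/4}$.
\end{enumerate}
\end{corollary}

Below the threshold, the bias accumulates over time.
Let $B_t=\E(\ell_t-\ell_t^S)$ be the Jensen bias averaged over the data, with $B_0=0$.

\begin{prop}\label{prop:growth}
For every linear Gaussian model with data generated from it, every $J$ and all $s\le t$,
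\[
B_t-B_{s-1}\ \ge\ k^{-1}(I_{s,t}-\log J)_+^2 .
\]
\end{prop}

These three results are proved in Section~\ref{sec:proofcritical}.

In Example~\ref{ex:rw}, the innovation at time $s+i$ has variance $1+\tau$ and covariance $\tau(1+\tau)^{-i}$ with $X_s$, in each coordinate.
Hence $\Var(X_s|Y_{1:t})$ is $\tau-\tau^2\sum_{i=0}^{t-s}(1+\tau)^{-2i-1}$ times the identity, which gives $I_{s,t}=kR_{t-s+1}$ with $R_n$ as in \eqref{eq:Rn}.
Write $R=k^{-1}\log J$.
If $R>R_\infty$ is fixed, then $U_n\to1$ in $L^1$ for all horizons $n\le e^{ck}$, for some $c>0$.
If $R<R_\infty$ and $T$ is such that $R_T>R$, then $B_n\ge\lfloor n/T\rfloor\,k(R_T-R)^2$ for all $n$ and $k$.

\section{Consequences for filtering and parameter inference}\label{sec:consequences}

This section concerns Example~\ref{ex:rw}.
The proofs are in Section~\ref{sec:proofexample}.

\subsection{Failure without weight collapse}

The usual diagnostic for the curse of dimensionality is the effective sample size $\ESS_t=J\hat\eta_t(g_t)^2/\hat\eta_t(g_t^2)$.
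Let $\hat x_t$ and $\bar x_t$ be the means of $x_t$ under $\hat\pi_t$ and $\pi_t$.

\begin{prop}\label{prop:ess}
In Example~\ref{ex:rw}, the following hold.
\begin{enumerate}
\item[(a)] If $\tau\le1/8$, then $\E\log(J/\ESS_t)\le6\tau k\,e^{4\tau t}$ for all $J$, $k$ and $t$.
\item[(b)] If $\tau$ and $t$ are fixed and $k^{-1}\log J\to R\in(0,R_t)$, then $\Prob(\Vert\hat x_t-\bar x_t\Vert^2\ge ck)\to1$ for some $c>0$.
\end{enumerate}
\end{prop}

Take any $0<R<\frac12\log2$ and any $\epsilon>0$, and let $n=\lceil T/\tau\rceil$.
As $\tau\to0$ we have $R_n\to\frac12\log\{2/(1+e^{-2T})\}$, which exceeds $R$ if $T$ is large.
We can therefore fix $T$, and then $\tau$, so that the filter with $J=\lceil e^{Rk}\rceil$ particles has
\[
\E\log\ESS_t\ge(1-\epsilon)\log J\qquad\text{for every }t\le n,
\]
while $B_n$ and $\Vert\hat x_n-\bar x_n\Vert^2$ are at least of order $k$.
Avoiding weight collapse is thus not sufficient for accuracy.

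\subsection{Bias of the simulation-based proxy}

We now estimate the scale $\theta$.
Following \cite{park}, a maximizer $\theta_\MESLE$ of $\mu(\theta;Y)$ is called a maximum expected simulated log-likelihood estimate.
A maximizer $\theta_*$ of $\E\,\mu(\theta;Y)$ is called a simulation-based proxy.
The metamodel confidence intervals of \cite{park} are designed to cover these two quantities.
Let $\bar V=1+\tau+(n-1)q/2$, and let the parameter space be a compact subinterval of $(0,\infty)$ whose interior contains $[1,\bar V]$.
We set $R_0=0$.

\begin{prop}\label{prop:proxy}
In Example~\ref{ex:rw}, fix $n$ and $\tau$, and let $k\to\infty$ with $k^{-1}\log J\to R<\infty$.
The following statements hold for $\theta_*$, and almost surely for $\theta_\MESLE$.
\begin{enumerate}
\item[(a)] If $R>R_n$, it converges to the true value $1$.
\item[(b)] If $R_{n-1}<R<R_n$, it is eventually bounded away from $1$.
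\item[(c)] It is eventually bounded away from $1$ for all sufficiently small $R$, and it converges to $\bar V$ if $R=0$.
\end{enumerate}
\end{prop}

In this example, $R_n$ is therefore the smallest exponent above which the metamodel always has the correct target.
It is the same exponent at which the likelihood estimate itself becomes accurate.

\section{Discussion}\label{sec:discussion}

Under the assumptions of Theorem~\ref{thm:main}, a bootstrap filter with exponentially many particles performs a constrained variational approximation.
Its simulated log-likelihood is close to the largest evidence lower bound $\ell_n-\KL{Q}{\pi_n}$ over those path laws $Q$ that the particle population can support at every time.
The resulting error can be of order $k$ and yet be invisible both to replication and to the effective sample size.
For metamodel-based inference, this shows that tolerance of Monte Carlo variance does not by itself remove the curse of dimensionality.

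Two questions remain open.
First, Theorem~\ref{thm:main} is proved for a fixed horizon.
Section~\ref{sec:critical} gives bounds for long horizons, but we do not know whether the bias per coordinate and per unit time converges below the threshold.
Second, Proposition~\ref{prop:proxy} does not cover the intermediate exponents between its cases (b) and (c).
Formula \eqref{eq:dual} determines the limiting objective there, but we have not shown that its maximizer always differs from the true parameter.

\begin{thebibliography}{99}\small
\bibitem{agapiou} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science}, 32, 2017.
\bibitem{benarous} G.~Ben Arous, L.~V. Bogachev, and S.~A. Molchanov. Limit theorems for sums of random exponentials. \emph{Probability Theory and Related Fields}, 132, 2005.
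\bibitem{bengtsson} T.~Bengtsson, P.~Bickel, and B.~Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. \emph{IMS Collections}, 2, 2008.
\bibitem{berard} J.~B\'erard, P.~Del Moral, and A.~Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electronic Journal of Probability}, 19, 2014.
\bibitem{ccp} D.~Capocaccia, M.~Cassandro, and P.~Picco. On the existence of thermodynamics for the generalized random energy model. \emph{Journal of Statistical Physics}, 46, 1987.
\bibitem{cerou} F.~C\'erou, P.~Del Moral, and A.~Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Annales de l'IHP Probabilit\'es et Statistiques}, 47, 2011.
\bibitem{cd} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28, 2018.
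\bibitem{chopin} N.~Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. \emph{Annals of Statistics}, 32, 2004.
\bibitem{delmoral} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{delmoralgerber} P.~Del Moral and M.~Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587, 2026.
\bibitem{dembo} A.~Dembo and I.~Kontoyiannis. Source coding, large deviations, and approximate pattern matching. \emph{IEEE Transactions on Information Theory}, 48, 2002.
\bibitem{derrida} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 24, 1981.
\bibitem{gordon} N.~J. Gordon, D.~J. Salmond, and A.~F.~M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. \emph{IEE Proceedings F}, 140, 1993.
\bibitem{hanverdu} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39, 1993.
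\bibitem{ionides} E.~L. Ionides, C.~Bret\'o, J.~Park, R.~A. Smith, and A.~A. King. Monte Carlo profile confidence intervals for dynamic systems. \emph{Journal of the Royal Society Interface}, 14, 2017.
\bibitem{luenberger} D.~G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.
\bibitem{maddison} C.~J. Maddison, D.~Lawson, G.~Tucker, N.~Heess, M.~Norouzi, A.~Mnih, A.~Doucet, and Y.~W. Teh. Filtering variational objectives. In \emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{naesseth} C.~A. Naesseth, S.~W. Linderman, R.~Ranganath, and D.~M. Blei. Variational sequential Monte Carlo. In \emph{Artificial Intelligence and Statistics}, 2018.
\bibitem{park} J.~Park. Scalable simulation-based inference for implicitly defined models using a metamodel for Monte Carlo log-likelihood estimator. arXiv:2311.09446, 2023.
\bibitem{perthame} B.~Perthame and M.~Gauduchon. Survival thresholds and mortality rates in adaptive dynamics: conciliating deterministic and stochastic simulations. \emph{Mathematical Medicine and Biology}, 27, 2010.
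\bibitem{pinsker} M.~S. Pinsker. \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day, 1964.
\bibitem{rvh} P.~Rebeschini and R.~van Handel. Can local particle filters beat the curse of dimensionality? \emph{Annals of Applied Probability}, 25, 2015.
\bibitem{sherlock} C.~Sherlock. Variance bounds and robust tuning for pseudo-marginal Metropolis--Hastings algorithms. arXiv:2411.10785, 2024.
\bibitem{snyder} C.~Snyder, T.~Bengtsson, P.~Bickel, and J.~Anderson. Obstacles to high-dimensional particle filtering. \emph{Monthly Weather Review}, 136, 2008.
\bibitem{surace} S.~C. Surace, A.~Kutschireiter, and J.-P. Pfister. How to avoid the curse of dimensionality: scalability of particle filters with and without importance weights. \emph{SIAM Review}, 61, 2019.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
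\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large Supplementary text}\end{center}

\section{Three nonasymptotic lemmas}\label{sec:lemmas}

In this section the model and the data are fixed, and $\F_s$ is the $\sigma$-field generated by the particles at times $1,\dots,s$.
The first lemma solves the optimization problem.

\begin{lemma}\label{lem:dual}
Consider minimizing $\KL{Q}{\pi_t}$ subject to $\KL{Q_{1:s}}{\eta_s}\le c_s$, $s\le t$.
Suppose that a law $\bar Q$ with $\KL{\bar Q}{\pi_t}<\infty$ satisfies every constraint with slack $\sigma>0$.
Then the optimal value equals $\max_{\lambda\ge0}\{\Gamma_t(\lambda)-\sum_s\lambda_sc_s\}$.
Every maximizer satisfies $|\lambda|\le\KL{\bar Q}{\pi_t}/\sigma$, and $Q^\lambda$ is the unique minimizer.
\end{lemma}

\begin{proof}
By Definition~\ref{def:tempered},
\[
w_s\log\frac{\di Q_s^\lambda}{\di P_s}-w_{s+1}\log G_s=w_{s+1}\log h_{s+1}(x_s)-w_s\log h_s(x_{s-1}).
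\]
The densities of $\eta_s$ and $\pi_t$ with respect to the law of the latent chain are $\prod_{r<s}G_r$ and $\prod_{r\le t}G_r$.
Summing over $s$ therefore gives the pointwise identity
\[
\log\frac{\di Q^\lambda}{\di\pi_t}+\sum_s\lambda_s\log\frac{\di Q^\lambda_{1:s}}{\di\eta_s}=\Gamma_t(\lambda).
\]
It follows that, for every $Q\ll\pi_t$,
\begin{equation}\label{eq:lagr}
\KL{Q}{\pi_t}+\sum_s\lambda_s\KL{Q_{1:s}}{\eta_s}=\Gamma_t(\lambda)+\KL{Q}{Q^\lambda}+\sum_s\lambda_s\KL{Q_{1:s}}{Q^\lambda_{1:s}}.
\end{equation}
So the left-hand side has minimum $\Gamma_t(\lambda)$, attained at $Q^\lambda$.

On the convex set where $\KL{Q}{\pi_t}<\infty$, the constraint functions are convex, and they are finite because each $G_r$ is bounded.
For a convex program with a finite value and a strictly feasible point, the dual maximum is attained and equals that value \cite[Section~8.6]{luenberger}.
Call the value $\Delta\ge0$, and let $\lambda$ be a maximizer.
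Taking $Q=\bar Q$ in \eqref{eq:lagr} gives $0\le\Delta\le\KL{\bar Q}{\pi_t}-\sigma|\lambda|$.
For feasible $Q$, \eqref{eq:lagr} gives $\KL{Q}{\pi_t}\ge\Delta+\KL{Q}{Q^\lambda}$.
Every minimizing sequence thus converges to $Q^\lambda$ in total variation.
By lower semicontinuity of relative entropy, $Q^\lambda$ is feasible and is the unique minimizer.
\end{proof}

The second lemma bounds the filter from above.

\begin{lemma}\label{lem:upper}
For every $\lambda\in[0,\infty)^t$, every set $E$ of paths and every $u>0$, with probability at least $1-te^{-u}$,
\[
\hat\pi_t(E)\,U_t\prod_{s\le t}(U_{s-1}/J)^{\lambda_s}\le Q^\lambda(E)\exp\{-\Gamma_t(\lambda)+tw_1u\}.
\]
\end{lemma}

\begin{proof}
Define $h_s^E(x_{1:s-1})$ by the recursion of Definition~\ref{def:tempered}, started from $h^E_{t+1}=1_E$.
Then $h_s^E/h_s=Q_s^\lambda\{(h^E_{s+1}/h_{s+1})^{m_s}\}$.
Backward induction and Jensen's inequality give $h_s^E/h_s\le Q^\lambda(E|x_{1:s-1})^{1/w_s}$.
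In particular,
\begin{equation}\label{eq:hE}
(h_1^E)^{w_1}\le Q^\lambda(E)\,e^{-\Gamma_t(\lambda)}.
\end{equation}

Let $N_0=Jh_1^E$, $N_s=J\hat\pi_s(h_{s+1}^E)$, and $\hat G_s=\hat\eta_s(G_s)=U_s/U_{s-1}$.
Then $\hat G_sN_s$ is the sum of $G_sh^E_{s+1}$ over the $J$ particles at time $s$.
Since $x\mapsto x^{m_s}$ is subadditive,
\[
\E\{(\hat G_sN_s)^{m_s}\,|\,\F_{s-1}\}\le N_{s-1}.
\]
By Markov's inequality, with probability at least $1-te^{-u}$ we have $(\hat G_sN_s)^{w_{s+1}}\le e^{w_su}N_{s-1}^{w_s}$ for all $s\le t$.
Chaining these inequalities gives
\[
N_t\prod_{s\le t}\hat G_s^{\,w_{s+1}}\le e^{tw_1u}N_0^{w_1}.
\]
Now use $N_t=J\hat\pi_t(E)$, $\prod_s\hat G_s^{\,w_{s+1}}=U_t\prod_sU_{s-1}^{\lambda_s}$, $w_1=1+|\lambda|$, and \eqref{eq:hE}.
\end{proof}

The third lemma shows that a family of paths is represented correctly as long as it stays numerous.

\begin{lemma}\label{lem:lower}
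Let $Q\ll\eta_t$ be a probability measure and $r_s=\di Q_{1:s}/\di\eta_s$.
Let $E$ be a set of paths on which $r_s\le e^{c_s}$ for all $s\le t$, and let $W_t=U_{t-1}\hat\eta_t(r_t1_E)$.
Then, for every $\kappa>0$,
\[
\E\big[\{W_t-Q(E)\}^2\,;\ U_{s-1}e^{c_s}\le\kappa J\text{ for all }s\le t\big]\le t\kappa .
\]
\end{lemma}

\begin{proof}
Let $\phi_t=r_t1_E$ and $\phi_s=G_sP_{s+1}\phi_{s+1}$ for $s<t$.
Then $\phi_s$ is the $\eta_s$-density of the $x_{1:s}$-marginal of $Q(\cdot\cap E)$.
Hence $\phi_s\le r_s1\{r_s\le e^{c_s}\}\le e^{c_s}$ outside an $\eta_s$-null set, which the particles avoid by \eqref{eq:unbiased}.

Put $W_0=Q(E)$ and $W_s=U_{s-1}\hat\eta_s(\phi_s)$.
The particles at time $s$ are conditionally iid, so
\[
\E(W_s|\F_{s-1})=W_{s-1},\qquad\Var(W_s|\F_{s-1})\le J^{-1}U_{s-1}e^{c_s}W_{s-1}.
\]
The martingale transform $\sum_{s\le t}1\{U_{s-1}e^{c_s}\le\kappa J\}(W_s-W_{s-1})$ therefore has second moment at most $t\kappa Q(E)$.
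On the stated event it equals $W_t-Q(E)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\paragraph{Step 1: strictly feasible laws.}
We have $\KL{Q}{\pi_t}=\KL{Q}{\eta_t}+Q(-\log G_t)$.
The entropy inequality $Q(\phi)\le\KL{Q}{\eta_t}+\log\eta_t(e^\phi)$ and Assumption~\ref{as:size} then give
\begin{equation}\label{eq:compare}
\KL{Q}{\pi_t}\le(1+C)\KL{Q}{\eta_t}+C^2k .
\end{equation}
We claim that for each $t\le n$ there are constants $\epsilon>0$ and $C_1$, and a law $\bar Q$ that satisfies the constraints of \eqref{eq:recursion} with slack $\epsilon k$ and has $\KL{\bar Q}{\pi_t}\le C_1k$.
Part (a) for that $t$ then follows from Lemma~\ref{lem:dual}.

For $t=1$, take $\bar Q=\eta_1$ and use \eqref{eq:compare}.
Suppose that the claim holds for $t$.
Choose a constant $\delta\in(0,1)$ with $\delta C_1k\le\frac12\log J$, and let $Q=(1-\delta)Q_t^*+\delta\bar Q$.
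By convexity, $Q$ satisfies the first $t$ constraints with slack $\delta\epsilon k$, and
\[
\KL{Q\otimes P_{t+1}}{\eta_{t+1}}=\KL{Q}{\pi_t}\le\Delta_t+\tfrac12\log J .
\]
So $Q\otimes P_{t+1}$ satisfies all $t+1$ constraints with slack of order $k$.
Its divergence from $\pi_{t+1}$ is $O(k)$ by \eqref{eq:compare}.
This proves the claim and part (a).

\medskip
We next prove by induction that $Z_t:=\log U_t+\Delta_t=O_p(v)$.
We have $Z_0=0$, and we assume that $Z_s=O_p(v)$ for $s<t$.

\paragraph{Step 2: upper bound.}
Apply Lemma~\ref{lem:upper} with a maximizer $\lambda$ of \eqref{eq:dual}.
With probability at least $1-te^{-u}$,
\begin{equation}\label{eq:upper}
\hat\pi_t(E)\le Q_t^*(E)\exp\Big\{-Z_t-\sum_{s\le t}\lambda_sZ_{s-1}+tw_1u\Big\}.
\end{equation}
Take $E$ to be the whole space.
Since $\lambda$ is bounded, the positive part of $Z_t$ is $O_p(v)$.

\paragraph{Step 3: lower bound.}
Let $\epsilon$, $C_1$ and $\bar Q$ be as in Step 1.
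Put $u=av$ for a large constant $a$, and take $k$ so large that $u\le\epsilon k/4$.
By Assumption~\ref{as:conc}, the log-densities of $\tilde\eta_s$ with respect to $\eta_s$, and of $\tilde\pi_t$ with respect to $\pi_t$, are bounded in absolute value by $2nCv$.
This is at most $u/4$ once $a$ is large.

In the reference model, consider minimizing $\KL{Q}{\tilde\pi_t}$ subject to the tightened constraints
\[
\KL{Q_{1:s}}{\tilde\eta_s}\le\log J+\Delta_{s-1}-u,\qquad s\le t .
\]
The law $\bar Q$ satisfies them with slack $\epsilon k/2$, and $\KL{\bar Q}{\tilde\pi_t}\le(C_1+\epsilon)k$.
By Lemma~\ref{lem:dual}, the minimizer is $Q=\tilde Q^\lambda$ for some $\lambda$ with $|\lambda|\le K:=2(C_1+\epsilon)/\epsilon$.
The constant $K$ does not depend on $a$.
The mixture of $Q_t^*$ and $\bar Q$ with weight $2u/(\epsilon k)$ on $\bar Q$ is also feasible, so
\[
\KL{Q}{\tilde\pi_t}\le\Delta_t+2C_1u/\epsilon+u/4 .
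\]
The $Q$-means of the variables \eqref{eq:logdens} are the divergences just bounded.
If $a\ge4C_K$, Assumption~\ref{as:conc} therefore provides a set $E$ with $Q(E)\ge e^{-C_Kv}$ on which
\[
\log\frac{\di Q_{1:s}}{\di\eta_s}\le\log J+\Delta_{s-1}-\frac u2\quad(s\le t),\qquad\log\frac{\di Q}{\di\pi_t}\le\Delta_t+C_2u,
\]
where $C_2=2C_1/\epsilon+1$.

Apply Lemma~\ref{lem:lower} with $c_s=\log J+\Delta_{s-1}-u/2$ and $\kappa=e^{-u/4}$.
The event in that lemma is $\{\max_{s<t}Z_s\le u/4\}$, so
\[
\Prob\{W_t<Q(E)/2\}\le\Prob\Big(\max_{s<t}Z_s>av/4\Big)+4t\exp\{-(a/4-2C_K)v\}.
\]
By the induction hypothesis, the limit superior in $k$ of the right-hand side tends to zero as $a\to\infty$.
On $E$ we have $r_t=G_t\,\di Q/\di\pi_t\le G_te^{\Delta_t+C_2u}$, and hence $W_t\le U_te^{\Delta_t+C_2u}$.
So $W_t\ge Q(E)/2$ implies $Z_t\ge-(C_2a+C_K)v-\log2$.
This completes the induction and proves the first statement of (b).
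Part (c) now follows from \eqref{eq:upper}.

\paragraph{Step 4: the mean.}
Since $Z_n/k\to0$ in probability, it suffices to show that $\log U_t$ has $L^2$ norm $O(k)$.
If a nonnegative variable has mean at most $e^{Ck}$, the positive part of its logarithm has $L^2$ norm $O(k)$, by Markov's inequality.
This applies to $U_t$, and by \eqref{eq:unbiased} and Assumption~\ref{as:size} to $U_{t-1}\hat\eta_t(G_t^{-1/C})$.
Jensen's inequality gives $\hat\eta_t(G_t)^{-1/C}\le\hat\eta_t(G_t^{-1/C})$, that is,
\[
-\log U_t\le-(1+C)\log U_{t-1}+C\log\{U_{t-1}\hat\eta_t(G_t^{-1/C})\}.
\]
The bound on the negative part of $\log U_t$ follows by induction. \qed

\section{Proof of Proposition~\ref{prop:models}}\label{sec:proofmodels}

We use a small-ball estimate that allows a singular covariance matrix.

\begin{lemma}\label{lem:ball}
Let $\xi$ be a centered random vector in $\R^r$, and let $V(z)=\Var(z^\top\xi)$.
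Suppose that $V(z)\le Ck\Vert z\Vert^2$ and that, for $\Vert z\Vert\le1/C$,
\[
\E e^{iz^\top\xi}=e^{-V(z)/2+\rho(z)}\qquad\text{with}\quad|\rho(z)|\le C\Vert z\Vert V(z).
\]
Then $\Prob(\Vert\xi\Vert\le C'\log k)\ge k^{-C'}$ for $k\ge C'$, where $C'$ depends only on $C$ and $r$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $\xi$ and $S$ its covariance matrix.
Let $z\sim\N(0,\sigma^{-2}I_r)$ with $\sigma^2=a\log k$, so that $\E e^{-\Vert\xi\Vert^2/(2\sigma^2)}=\E\varphi(z)$.
For large $k$,
\[
\gamma:=\E e^{-V(z)/2}=\det(I+S/\sigma^2)^{-1/2}\ge k^{-r},\qquad\E e^{-V(z)/8}\le2^r\gamma .
\]
For $\Vert z\Vert\le\epsilon:=2^{-r-5}/C$,
\[
|\varphi(z)-e^{-V(z)/2}|\le C\epsilon V(z)e^{-V(z)/4}\le2^{-r-2}e^{-V(z)/8}.
\]
Choose the constant $a$ so that $2\Prob(\Vert z\Vert>\epsilon)\le k^{-r}/4$ for large $k$.
Then $\E\varphi(z)\ge\gamma-\gamma/4-k^{-r}/4\ge k^{-r}/2$.
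On the other hand, $\E e^{-\Vert\xi\Vert^2/(2\sigma^2)}\le\Prob(\Vert\xi\Vert\le C'\log k)+k^{-C'^2/(2a)}$.
Taking $C'$ large gives the result.
\end{proof}

\paragraph{Linear Gaussian models.}
We take the model itself as the reference.
Call a function $\frac12x^\top Mx-c^\top x+\text{const}$ \emph{tame} if $\Vert M\Vert=O(1)$ and $\Vert c\Vert=O(\sqrt k)$.
The function $-\log G_s$ is tame and convex.
Suppose that $-m_s\log(G_sh_{s+1})$ is tame and convex with coefficients $(M,c)$, and put $S=(\Sigma_s^{-1}+M)^{-1}\preceq\Sigma_s$.
Then
\[
Q_s^\lambda(x,\cdot)=\N\big(S(\Sigma_s^{-1}A_sx+c),\,S\big),
\]
and $-\log h_s$ has coefficients $A_s^\top(\Sigma_s^{-1}-\Sigma_s^{-1}S\Sigma_s^{-1})A_s$ and $A_s^\top\Sigma_s^{-1}Sc$.
So $-\log h_s$ is again tame and convex.
By induction, and uniformly in $\lambda$, the law $Q^\lambda$ is Gaussian with a covariance of norm $O(1)$ and a mean of norm $O(\sqrt k)$.
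The variables \eqref{eq:logdens} are tame functions of the path.

The same bounds hold for $\eta_t=\pi_{t-1}\otimes P_t$.
Since $-\log G_t\le\frac12(y_t-H_tx)^\top\Omega_t^{-1}(y_t-H_tx)$, Assumption~\ref{as:size} follows.

Let $\xi$ be the vector of the variables \eqref{eq:logdens}, centered under $Q^\lambda$.
After whitening and rotation, $z^\top\xi=\sum_j\{d_j(\zeta_j^2-1)+c_j\zeta_j\}$, with iid standard normal $\zeta_j$ and $\max_j|d_j|=O(\Vert z\Vert)$.
Then $V(z)=\sum_j(2d_j^2+c_j^2)=O(k\Vert z\Vert^2)$, and for small $\Vert z\Vert$,
\[
\log\E e^{iz^\top\xi}=\sum_j\Big\{-id_j-\tfrac12\log(1-2id_j)-\frac{c_j^2}{2(1-2id_j)}\Big\}=-\tfrac12V(z)+O(\Vert z\Vert V(z)).
\]
Lemma~\ref{lem:ball} gives Assumption~\ref{as:conc} with $v=\log k$.

\paragraph{Lattice models.}
Assumption~\ref{as:size} holds because $|\log G_t|=O(k)$.
Cut the cube along a grid of mesh $b=\lceil k^{1/(d+1)}\rceil$.
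Define $\tilde P_t$ by replacing, in each $f_{t,i}$, the coordinates of $x_{t-1}$ outside the block of $i$ by a fixed value.
Only $O(k/b)$ factors change, so $|\log(\di\tilde P_t/\di P_t)|=O(k/b)$.

The blocks are independent in the reference model, so $\tilde h_s$, $\tilde\eta_s$, $\tilde\pi_t$ and $\tilde Q^\lambda$ all factorize over blocks.
Since $m_s\le1$, each block contributes a term bounded by $O(b^d)$ to each variable in \eqref{eq:logdens}.
The centered vector, divided by $b^d$, is thus a sum of at most $k$ independent, centered, uniformly bounded vectors.
A summand with variance function $V_j$ has log-characteristic function $-V_j(z)/2+O(\Vert z\Vert V_j(z))$ for small $\Vert z\Vert$.
Lemma~\ref{lem:ball} applies and gives Assumption~\ref{as:conc} for any $v=o(k)$ with $k/b+b^d\log k=O(v)$.
Without interactions, take $b=1$ and $\tilde P_t=P_t$. \qed

\section{Proofs for Section~\ref{sec:critical}}\label{sec:proofcritical}

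\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Given $Y_{1:t-1}$ and the particles up to time $t$, the observation $Y_t$ has density $p(\cdot|Y_{1:t-1})$.
So $\hat\eta_t(G_t)$ has conditional mean one, and $U_t$ is a nonnegative martingale in the filtration generated jointly by the data and the particles.
Given $Y_{1:n}$, we regard $\iota_s$ as a function of $x_s$.
Then $e^{\iota_s}$ is the $\eta_s$-density of the $x_{1:s}$-marginal of $\pi_n$, and the true path has conditional law $\pi_n$.

\emph{Upper bound.}
Let $c=\log(J/n)-u$ and $E=A\cap\{\max_s\iota_s\le c\}$.
Conditionally on the data, apply Lemma~\ref{lem:lower} with $Q=\pi_n$, $c_s=c$ and $\kappa=e^{-2u/3}/n$.
The event in the lemma is $\mathcal E=\{\max_{s<n}U_s\le e^{u/3}\}$, and $\Prob(\mathcal E^c)\le e^{-u/3}$ by the maximal inequality.
Since $W_n\le U_n\hat\pi_n(A)$,
\begin{align*}
\E\{\pi_n(A)-U_n\hat\pi_n(A)\}_+
&\le\Prob(\mathcal E^c)+\E\,\pi_n(A\setminus E)+\E\big[|W_n-\pi_n(E)|;\mathcal E\big]\\
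&\le\Prob\big(\max_s\iota_s>c\big)+2e^{-u/3}.
\end{align*}
By \eqref{eq:unbiased}, the left-hand side equals $\frac12\E|U_n\hat\pi_n(A)-\pi_n(A)|$.
Taking $A$ to be the whole space bounds $\varepsilon_n$.

\emph{Lower bound.}
We have $1-\varepsilon_n=\E\min(1,U_n)$.
Fix $s$, let $c=\log J+u$, and consider three events that cover the sample space.
The event $\{U_{s-1}<e^{-u/2}\}$ contributes at most $e^{-u/2}$, by the martingale property.
The event that $U_{s-1}\ge e^{-u/2}$ and some particle at time $s$ has $\iota_s>c$ has probability at most
\[
e^{u/2}J\,\E\,\eta_s(\iota_s>c)\le e^{u/2}Je^{-c}=e^{-u/2},
\]
by \eqref{eq:unbiased} and $\eta_s(e^{\iota_s})=1$.
Finally, $\E(U_n|Y_{1:n},\F_s)=U_{s-1}\hat\eta_s(e^{\iota_s})$.
So the event that no particle has $\iota_s>c$ contributes at most $\E\,\eta_s(e^{\iota_s}1\{\iota_s\le c\})=\Prob(\iota_s\le c)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
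We use the classical form of the Gaussian information density \cite{pinsker}.
For a standard normal pair $(x,y)$ with correlation $\rho$, the centered information density is $\frac12\{y^2-(y-\rho x)^2/(1-\rho^2)\}$.
This has the law of $\rho\zeta\zeta'$, with $\zeta$ and $\zeta'$ independent standard normals.
Passing to the canonical correlations $\rho_1,\dots,\rho_k$ of $X_s$ and $Y_{s:n}$ given $Y_{1:s-1}$, we obtain
\[
\E e^{a(\iota_s-I_{s,n})}=\prod_{j\le k}(1-a^2\rho_j^2)^{-1/2}\le e^{ka^2},\qquad|a|\le\tfrac12 .
\]
Each of the events $\pm(\iota_s-I_{s,n})\ge\delta k$ thus has probability at most $e^{-\delta^2k/4}$.
Apply Theorem~\ref{thm:threshold} with $u=\delta k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Given the data and $\F_s$, the mean of $\exp(\ell_t^S-\ell_{s-1}^S)$ is the mixture $f(Y_{s:t})=J^{-1}\sum_jp(Y_{s:t}|X_s^j)$, where $X_s^j$ are the particle positions.
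Given $Y_{1:s-1}$ and $\F_s$, the block $Y_{s:t}$ has density $p(\cdot|Y_{1:s-1})$.
By Jensen's inequality,
\[
B_t-B_{s-1}\ge\E\,\KL{p(\cdot|Y_{1:s-1})}{f}.
\]
We bound this divergence for arbitrary particle positions, by the usual rate-distortion converse.
We may assume that $I:=I_{s,t}>\log J$.

After an invertible linear change of variables, $Y_{s:t}$ is a linear function of $X_s$ plus independent standard normal noise.
The directions orthogonal to the range of that function cancel in the divergence.
What remains is a Gaussian vector $Z$ of dimension $r\le k$, with differential entropy $\frac r2\log(2\pi e)+I$, compared with an equal mixture $f$ of $J$ laws $\N(z_j,I_r)$.

Given $Z$, draw an index $j$ with probability proportional to $e^{-\Vert Z-z_j\Vert^2/2}$.
Let $\beta\le\log J$ be the mutual information between $j$ and $Z$, and let $H(j|Z)$ be the conditional entropy of $j$.
Then
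\[
-\E\log f(Z)=\tfrac r2\log(2\pi)+\tfrac12\E\Vert Z-z_j\Vert^2+\log J-H(j|Z),
\]
and $\log J-H(j|Z)\ge\beta$.
The entropy of $Z-z_j$ is at least that of $Z$ given $j$, which is $\frac r2\log(2\pi e)+I-\beta$.
Since Gaussian laws maximize entropy for a given second moment, $\E\Vert Z-z_j\Vert^2\ge re^x$ with $x=2(I-\beta)/r>0$.
The divergence is therefore at least
\[
\tfrac r2(e^x-1-x)\ge\tfrac r4x^2\ge(I-\log J)^2/k. \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:consequences}}\label{sec:proofexample}

We begin with four facts about Example~\ref{ex:rw}.
The coordinate series $Y^i=Y^i_{1:n}$, $i\ge1$, are iid, and we realize them on one probability space.
Almost surely, Proposition~\ref{prop:models}(a) applies for large $k$, with constants that are deterministic and uniform in $\theta$.

\paragraph{Fact 1: domination by the latent law.}
Since $\hat\pi_s\le J\hat\eta_s$, for fixed data and $\phi\ge0$ the expected sum of $\phi$ over the particles at time $t$ is at most $J^t$ times the mean of $\phi(X_t)$ under the latent chain.
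If $\log J=O(k)$, Gaussian tail bounds then show that $\max_j\Vert X_t^j\Vert^2$ is at most $Ck$, both in mean and with probability tending to one.
In particular, $\sup_\theta|\mu(\theta;Y)|/k\le C(1+\Vert Y\Vert^2/k)$, and these bounds are uniformly integrable.

\paragraph{Fact 2: tempering changes the mean.}
Under $Q^\lambda$ the coordinates are independent and Gaussian.
Their covariance is $\theta$ times a matrix that depends only on $\lambda$, and their mean is linear in $y^i$ and free of $\theta$.
Write the mean of $X_t^i$ as $\alpha(\lambda)^\top y^i$.
We claim that $\alpha(\lambda)\ne\alpha(0)$ for $\lambda\ne0$.

Take $\theta=1$ and $y^i=(1,\dots,1)$.
In that coordinate, $(G_sh_{s+1})^{m_s}\propto e^{-\omega_s(x-1)^2/2}$, where
\[
\omega_{t+1}=0,\qquad\omega_s=m_s\Big(1+\frac{\omega_{s+1}}{1+q\omega_{s+1}}\Big).
\]
The mean of $1-X_t^i$ is $(1+\tau\omega_1)^{-1}\prod_{s=2}^t(1+q\omega_s)^{-1}$.
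If $\lambda\ne0$, some $m_s$ is less than one.
Compared with $\lambda=0$, no $\omega_s$ increases and at least one decreases, which proves the claim.

\paragraph{Fact 3: the limiting objective.}
Take $Q=Q^\lambda$ in \eqref{eq:lagr} and use the formula for the divergence between Gaussian laws.
It expresses $\Gamma_t(\lambda)$ as a sum over $i$ of a constant plus $1/\theta$ times a nonnegative quadratic form in $y^i$, with coefficients continuous in $\lambda$.
By the law of large numbers, almost surely and locally uniformly,
\[
k^{-1}\Gamma_t(\lambda)\to\gamma_t^0(\lambda)+\gamma_t^1(\lambda)/\theta .
\]
Both functions are continuous and vanish at $\lambda=0$.
By Fact 2, $\gamma_t^1(\lambda)>0$ for $\lambda\ne0$.

Let $k^{-1}\log J\to R>0$.
By Theorem~\ref{thm:main}(a), there is a constant $K$ such that $\Delta_t/k$ converges, uniformly in $\theta$, to the continuous function
\begin{equation}\label{eq:limit}
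\bar\Delta_t(\theta)=\max_{\lambda\ge0,\,|\lambda|\le K}\Big\{\gamma_t^0(\lambda)+\frac{\gamma_t^1(\lambda)}\theta-\sum_{s\le t}\lambda_s\big(R+\bar\Delta_{s-1}(\theta)\big)\Big\},\qquad\bar\Delta_0=0 .
\end{equation}
Apply Theorem~\ref{thm:main}(b) along arbitrary sequences of parameter values.
It shows that $\mu(\theta;Y)/k$ converges, almost surely and uniformly, to
\[
\bar\mu(\theta)=-\tfrac n2(\log\theta+1/\theta)-\bar\Delta_n(\theta)+\text{const}.
\]
By Fact 1, $\E\mu(\theta;Y)/k$ has the same uniform limit.

\paragraph{Fact 4: positivity.}
If $0<R<R_t$, Corollary~\ref{cor:gauss}(b) shows that $\E\min(1,U_t)$ is exponentially small at $\theta=1$.
Since $k^{-1}\log U_t\to-\bar\Delta_t(1)$ in probability, $\bar\Delta_t(1)>0$.
If $R>R_t$, then $\bar\Delta_1(\theta)=\dots=\bar\Delta_t(\theta)=0$ for all $\theta$ near $1$.
Indeed, the divergences in \eqref{eq:zero} for horizon $t$, divided by $k$, converge to continuous functions of $\theta$ that are at most $R_t$ at $\theta=1$.

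\begin{proof}[Proof of Proposition~\ref{prop:ess}]
(a) Let $X_t$ be the true state, and set $\Lambda(x)=g_t(x)/g_t(X_t)$ and $\psi(x)=\Vert x-X_t\Vert^2$.
The noise $Y_t-X_t$ is independent of $X_t$ and of the particles at time $t$.
Averaging over it turns $\Lambda^2$ into $e^\psi$, and $\log\Lambda$ into $-\psi/2$.
Let $M_t=\E\log\hat\eta_t(e^\psi)\ge\E\,\hat\eta_t(\psi)$.
Jensen's inequality and $\E\log p(Y_t|Y_{1:t-1})\le\E\log g_t(X_t)$ give
\[
\E\log(J/\ESS_t)\le2M_t,\qquad B_t-B_{t-1}\le-\E\log\hat\eta_t(\Lambda)\le M_t/2 .
\]
If $x$ is an independent draw from the predictive distribution, then $x-X_t\sim\N(0,2\tau I_k)$.
So \eqref{eq:unbiased} gives $\E\{U_{t-1}\hat\eta_t(e^{\psi/(8\tau)})\}=2^{k/2}$.
Since $8\tau\le1$, two more applications of Jensen's inequality yield
\[
M_t\le8\tau\,\E\log\hat\eta_t(e^{\psi/(8\tau)})\le8\tau\big(B_{t-1}+\tfrac k2\log2\big).
\]
By induction, $B_t+\frac k2\log2\le(1+4\tau)^t\,\frac k2\log2$.
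Hence $2M_t\le(8\log2)\,\tau ke^{4\tau t}\le6\tau ke^{4\tau t}$.

(b) Let $\lambda$ maximize \eqref{eq:dual}.
It is bounded, and by Facts 3 and 4 it is bounded away from zero for large $k$.
Let $x^*$ be the mean of $x_t$ under $Q_t^*$.
By Fact 2 and the law of large numbers, there is a constant $c_1>0$ with $\Vert x^*-\bar x_t\Vert\ge c_1\sqrt k$ eventually.
Let $e$ be the unit vector in the direction of $x^*-\bar x_t$.
The set $E=\{e^\top(x_t-\bar x_t)<c_1\sqrt k/2\}$ is exponentially rare under the Gaussian law $Q_t^*$.
By Theorem~\ref{thm:main}(c), $\hat\pi_t(E)\to0$ in probability.
By Fact 1, all particles lie within $O(\sqrt k)$ of $\bar x_t$ with probability tending to one.
Therefore $e^\top(\hat x_t-\bar x_t)\ge c_1\sqrt k/4$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proxy}]
For $R>0$, Fact 3 shows that every limit point of $\theta_\MESLE$ or $\theta_*$ maximizes $\bar\mu$.

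(a) We have $\bar\Delta_n\ge0$, and $\bar\Delta_n(1)=0$ by Fact 4.
So $1$ is the unique maximizer of $\bar\mu$.

(b) By Fact 4 and continuity, for $\theta$ near $1$ we have $\bar\Delta_t(\theta)=0$ for $t<n$, while $\bar\Delta_n(\theta)$ is bounded away from zero.
A maximizer $\lambda_\theta$ in \eqref{eq:limit} for $t=n$ is then bounded away from zero, so $\gamma_n^1(\lambda_\theta)\ge c>0$.
Using $\lambda_\theta$ as a candidate in the maximum that defines $\bar\Delta_n(1)$ gives
\[
\bar\Delta_n(1)\ge\bar\Delta_n(\theta)+c(1-1/\theta)
\]
for $\theta$ slightly larger than $1$.
The derivative of $\log\theta+1/\theta$ vanishes at $1$.
So $\bar\mu(\theta)>\bar\mu(1)$ for such $\theta$, and the compact set of maximizers does not contain $1$.

(c) Let $\bar g_t$ be the mean of $\log g_t(X_t)$ under the latent chain with parameter $\theta$, for fixed data.
The difference $\log g_t(X_t)-\bar g_t$ is a centered tame function of a Gaussian vector.
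Its moment generating function is therefore at most $e^{Ca^2k}$ for $|a|\le1/C$.
By Fact 1 and Jensen's inequality, for fixed data and $0<a\le1/C$,
\[
\E\max_j|\log g_t(X_t^j)-\bar g_t|\le a^{-1}\log(2J^t)+Cak .
\]
For small $R$ we may take $a=\{(1+\log J)/k\}^{1/2}$.
Since $\log\hat\eta_t(g_t)$ lies between the smallest and the largest $\log g_t(X_t^j)$, we obtain
\[
\limsup_{k\to\infty}\,\sup_\theta\,k^{-1}\Big|\mu(\theta;Y)-\sum_{t\le n}\bar g_t\Big|\le C'\sqrt R\qquad\text{almost surely}.
\]
The average over $t$ of $\Var(Y_t^i)$ is $\bar V$.
Hence $k^{-1}\sum_t\bar g_t$ converges uniformly to $-\frac n2(\log\theta+\bar V/\theta)+\text{const}$, whose unique maximizer is $\bar V>1$.
This proves the statement for $\theta_\MESLE$.
The uniform integrability in Fact 1 extends it to $\theta_*$.
\end{proof}

\end{document}
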